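# Differentially Private Consensus Optimization with Limited Communication: Tight Dependence on the Condition Number over High-Dimensional ℓ₁ Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regularized consensus optimization in which all broadcasts of a trusted coordinator must jointly be ε-differentially private. The costs are smooth and strongly convex with condition number κ. The error bound of Cao, Zhang, Poor and Tian for private ADMM grows linearly with the dimension p. We allow any closed convex regularizer and replace p by min{√κ d, κ^{1/4}√(pd)}, where d is an effective dimension of a public set containing the solution. One can always take d = O(p), and d = O(s log p) for s-sparse solutions. Given a bound on the norm of the solution, the number of iterations is of order √κ times a logarithm. We then show that the factor √κ cannot be improved. Over the ℓ₁ ball, in sufficiently high dimension and for ε ≤ 1 and κ ≥ 32, our error is optimal up to a constant among all protocols whose two or more deterministic agents send polynomially many bits or make polynomially many gradient or proximal evaluations. With unlimited communication, the dependence on κ disappears.**

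## I. Introduction

Many multi-agent learning and control problems have a large number of variables but a simple solution, such as a sparse predictor or a control sequence with a small fuel budget. Distributed algorithms solve these problems by repeatedly broadcasting coordination signals, which an eavesdropper can use to learn about the agents. It is therefore useful to know how much accuracy must be lost when every signal is differentially private [2].

Cao, Zhang, Poor and Tian [1] studied this question for the alternating direction method of multipliers (ADMM). They consider $n$ costs on $\mathbb R^p$ that are $\tau$-strongly convex with $L$-Lipschitz gradients, and they protect changes of size $\delta$ in one gradient. Write
$$\kappa=\frac L\tau,\qquad \gamma=\frac{\delta}{n\tau\epsilon}.$$
Their main result [1, Theorems 2 and 3] gives a root-mean-square (RMS) error of order $\kappa p\gamma$ at best, and contracts on a time scale of $\kappa$ iterations. (Remark 1 corrects the printed power of $\kappa$.) A nonsmooth regularizer enlarges the bound, and hard constraints are excluded.

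In this paper, we improve this result in the same model, using a different iteration. For any closed convex regularizer, we obtain RMS error
$$O\big(\gamma\min\{\sqrt\kappa\,d,\ \kappa^{1/4}\sqrt{pd}\}\big)$$
on a time scale of $\sqrt\kappa$ iterations. Here $d$ measures a public set known to contain the solution. We also need a bound on the norm of the solution, which enters only the iteration count, logarithmically. Over the $\ell_1$ ball of radius $B$, the error becomes
$$O\big((\sqrt\kappa\,B^2\gamma\log p)^{1/3}\big).$$
We prove a matching lower bound for $n\ge2$, $\epsilon\le1$, $\kappa\ge32$ and sufficiently large $p$. It covers every protocol whose deterministic agents send polynomially many bits, and every protocol whose agents make polynomially many gradient or proximal evaluations. In this regime, the number of agents needed for a given accuracy is proportional to $\sqrt\kappa$.

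Related Works: Later analyses of private ADMM include [3], which uses the weaker Rényi notion of privacy. Accelerated methods with Laplacian noise and public iterates were developed in [4]. The error bounds in both are polynomial in $p$. Our bound for $d\asymp p$ has the order expected from acceleration with Laplacian noise, and our contribution concerns $d\ll p$.

Private Frank–Wolfe methods [5], [6] have logarithmic dependence on $p$ over the $\ell_1$ ball. With basic composition, the usual Frank–Wolfe analysis gives the larger error $(\kappa B^3\gamma\log p)^{1/4}$ in our notation. Recent pure-privacy methods for structured problems [7], [8] protect the final output of a curator who holds all the data.

Our algorithm builds on several known ideas. Sampling vertices from a mirror-descent iterate, an instance of Maurey's method, was used for approximate privacy by González, Guzmán and Paquette [9]. Theirs is the closest algorithm to ours. We combine it with accelerated dual averaging [10] and shrinking domains [11], [12]. Mixing with a uniform law appears in [7], and Gaussian smoothing and mixing appear in [8]. Lemma 2 is a variant of these devices.

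The lower bound is a reduction from lopsided set disjointness [13]. It uses the direct-sum method [14] and the link between privacy and information cost [15]. To our knowledge, the matching $\sqrt\kappa$ bounds are new.

## II. Problem Formulation and Algorithm Development

This section describes the model and then presents the algorithm.

### A. Regularized consensus optimization with public broadcasts

Agent $i$ holds a cost $f_i$ from a class $\mathcal F$, and the regularizer $g$ is public. The goal is to estimate
$$\widehat x=\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^nf_i(x)+g(x).\tag{1}$$
Put $F=\frac1n\sum_if_i$, $\psi=g/n$ and $\Delta=\delta/n$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(c,R)$ for a closed Euclidean ball. Logarithms are natural unless a base is shown.

In a *protocol*, a trusted randomized coordinator makes a sequence of broadcasts. Each agent replies over a secure link with a deterministic function of its cost and the broadcasts so far. The final estimate is a function of the broadcasts. This is the setting of [1].

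**Definition 1.** *Two databases in $\mathcal F^n$ are adjacent if they differ in only one cost, with $\sup_x\|\nabla f_j(x)-\nabla\widetilde f_j(x)\|\le\delta$. A protocol is $\epsilon$-differentially private if every event about the whole sequence of broadcasts has probabilities within a factor $e^\epsilon$ on adjacent databases.*

**Definition 2.** *A set $\mathcal S\subseteq\mathbb R^p$ has effective dimension at most $d$ above scale $r$ if, for all $c\in\mathbb R^p$ and $R\ge r$, one can measurably choose a finite nonempty set $\mathcal A$ such that*
$$\mathcal S\cap\mathbb B(c,R)\subseteq\operatorname{conv}\mathcal A,\qquad \varrho^2h\le dR^2,\tag{2}$$
*where $\varrho=\max\{R,\operatorname{diam}\mathcal A\}$ and $h=\log(e|\mathcal A|)$.*

**Lemma 1.** *The following values of $d$ are valid.*

1. *For $\mathbb R^p$, $d=42p$ at all scales.*
2. *For $s$-sparse vectors, $d=36s\log(2ep)$ at all scales.*
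3. *For $p_1\times p_2$ matrices of rank at most $s$, $d=O(s(p_1+p_2))$ at all scales.*
4. *For the $\ell_1$ ball of radius $B$, $d=4(B/r)^2\log(2ep)$ above any scale $r\le B$.*

The proof is in Appendix A.

### B. Differentially private accelerated consensus

The algorithm runs in stages, each designed to halve the distance to $\widehat x$. During a stage, the coordinator keeps a hidden probability distribution $\mu$ on $\mathcal A$. Let $\bar\mu$ denote its mean, and let $\nu$ be the uniform distribution on $\mathcal A$. Given noisy gradients $w_1,\dots,w_k$, define
$$\Psi_k(\mu)=3L\|\bar\mu-c\|^2+\eta\,\mathrm{KL}(\mu\|\nu)+\sum_{l=1}^kl\big(\langle w_l,\bar\mu\rangle+\psi(\bar\mu)\big).\tag{3}$$
We use the *sampling mode* if $\sqrt\kappa\,d\le\kappa^{1/4}\sqrt{pd}$, and the *Laplacian mode* otherwise.

---

**Algorithm 1** Differentially Private Accelerated Consensus

*Parameters:* a set $\mathcal S$ of effective dimension at most $d$ above scale $r$, and a radius $R_0$.

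Set $K=\lceil10\sqrt\kappa\rceil$, $J=\max\{0,\lceil\log_2(R_0/r)\rceil\}$ and $c=0$. For $j=J,J-1,\dots,1$, run the following stage with
$$R=2^jr,\qquad t=3j,\qquad\epsilon'=\epsilon j2^{-j-1}.$$

1. Choose $\mathcal A$ as in (2). Skip the stage if $\psi=+\infty$ on all of $\operatorname{conv}\mathcal A$.
2. Set $\eta=LR^2/(h+t)$, $m=\lceil37Kt\varrho^2/R^2\rceil$, $\mu_0=\arg\min\Psi_0$ and $x_0=z_0=\widehat z_0=\bar\mu_0$.
3. In the sampling mode, the coordinator secretly declares the stage *blind* with probability $e^{-t}$.
4. For $k=1,\dots,K$:
   - Each agent sends $\nabla f_i(y_k)$, where $y_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}\widehat z_{k-1}$.
   - The coordinator computes $w_k=\nabla F(y_k)+v_k$, $\mu_k=\arg\min\Psi_k$ and $z_k=\bar\mu_k$.
   - In the sampling mode, it draws $m$ independent points from $\mu_k$ (from $\nu$ if the stage is blind) and broadcasts their average $\widehat z_k$. In the Laplacian mode, it broadcasts $\widehat z_k=z_k$.
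   - Each agent sets $x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}\widehat z_k$.
5. Replace $c$ by the projection of $x_K$ onto $\mathbb B(c,R)$.

*Output:* $x_{\rm out}=c$.

---

The noise vectors $v_k$ are independent. They have law $\mathcal N(0,\sigma^2I)$ in the sampling mode, and density proportional to $e^{-\alpha\|v\|}$ in the Laplacian mode, where
$$\sigma^2=\frac{78K^3td\,\Delta^2}{\epsilon'^2},\qquad\alpha=\frac{\epsilon'}{K\Delta}.\tag{4}$$

Each iteration uses one broadcast vector and one vector from each agent. The coordinator solves a strictly convex program in $|\mathcal A|$ variables. This number is $2p$ in cases 2 and 4 of Lemma 1, and is exponential in cases 1 and 3.

## III. Analysis of Privacy and Convergence

We first establish privacy, then bound the error, and finally prove the lower bound. The assumptions are as follows.

**Assumption 1.** *$\mathcal F$ is the class of differentiable $\tau$-strongly convex functions with $L$-Lipschitz gradients.*

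**Assumption 2.** *$g:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.*

**Assumption 3.** *$\widehat x\in\mathcal S$ and $\|\widehat x\|\le R_0$.*

Assumption 1 imposes the same conditions on the costs as [1]. Assumption 2 drops the restriction on the subgradients of $g$ made there. Assumption 3 is used only for accuracy, and $\mathcal S=\mathbb R^p$ is always allowed.

### A. Differential Privacy

In the sampling mode, a stage has only finitely many possible outcomes. The next lemma uses this to obtain pure privacy from Gaussian noise.

**Lemma 2.** *Let $\phi$ be a measurable $[0,1]$-valued function on a Euclidean space, let $Z$ be standard Gaussian, and let $0<\vartheta\le e^{-1/2}$. Then*
$$w\mapsto\log\big(\mathbb E\,\phi(w+\sigma Z)+\vartheta\big)$$
*is Lipschitz with constant $\sigma^{-1}\sqrt{2\log(1/\vartheta)}$.*

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is $\epsilon$-differentially private.*

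Both proofs are in Appendix B. The blind option supplies the floor $\vartheta$, and Lemma 2 is applied once to an entire stage.

### B. Convergence Analysis

The main convergence result is the following. We have not optimized its constants.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\mathcal S$ have effective dimension at most $d$ above scale $r$, where*
$$r\ge72000\,\Gamma\gamma,\qquad\Gamma=\min\{\sqrt\kappa\,d,\ \kappa^{1/4}\sqrt{pd}\}.\tag{5}$$
*Then Algorithm 1 uses at most $\lceil10\sqrt\kappa\rceil J$ iterations, and*
$$\mathbb E\|x_{\rm out}-\widehat x\|^2\le10r^2.$$

The proof is in Appendix C. The quadratic term in (3) permits acceleration, while the entropy term controls the noise without reference to $p$. Smoothness absorbs the sampling error.

In cases 1–3 of Lemma 1, we take equality in (5). For the $\ell_1$ ball with $p\ge2$, we take $R_0=B$ and $r^3=288000\sqrt\kappa B^2\gamma\log(2ep)$, and simply output $0$ if $r>B$. The RMS error is then
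$$O(\min\{B,r_*\}),\qquad r_*:=(\sqrt\kappa\,B^2\gamma\log p)^{1/3}.\tag{6}$$

**Remark 1.** In the notation of [1], substituting (21) into (19) of that paper gives the denominator
$$(1+\beta)^{1/2}\big[(1+\beta)^{1/4}-1\big]^2.$$
The square is missing from the printed bound [1, (22)], which therefore suggests an error of order $p\gamma$ rather than $\kappa p\gamma$.

The printed version cannot hold for large $\kappa$. Take $f_i=\frac\tau2\|x\|^2$, $g=0$, $\rho=3L$ and zero initialization. The ADMM iterates then obey $x(k+1)=\frac\rho{\rho+\tau}(x(k)+v(k+1))$. In a long run, the schedule [1, (21)] gives each noise vector after the first a second moment of at least a constant times $p^2\gamma^2$. The actual RMS error is thus at least a constant times $\sqrt\kappa\,p\gamma$. Theorem 2 improves on this order even for $\mathcal S=\mathbb R^p$.

### C. Lower Bound

We say that a protocol has *budget $b$* if either of the following holds.

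- The agents send fixed-length messages with at most $b$ bits in total.
- The agents access their costs through at most $b/p^2$ evaluations of gradients or proximal maps in total. Their messages may then have infinite precision.

The second case includes ADMM and Algorithm 1. In both cases, the coordinator's computation and the length of its broadcasts are unrestricted.

**Theorem 3.** *There is an absolute constant $Q_0$ with the following property. Let Assumption 1 hold with $\kappa\ge32$, and let $n\ge2$ and $\epsilon\le1$. Let $s$ be a positive integer with $Q:=p/(\kappa s)\ge Q_0$. Let $g$ be zero or the indicator function of the $\ell_1$ ball of radius $B$, and suppose that*
$$\frac B{\sqrt s}<\frac{\sqrt\kappa\,s\log Q}{350}\,\gamma.\tag{7}$$
*Then every $\epsilon$-differentially private protocol with budget $Q^{s/8}$ has, on some database with $\|\widehat x\|_1\le B$, an error of at least $B/(16\sqrt s)$ with probability greater than $1/8$.*

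The proof is in Appendix D. One agent holds about $\kappa$ sparse directions. The other agents hold a table that is too large to transmit, and the solution depends on whether one of the directions is in the table. To decide this, the broadcasts must carry information of order $\kappa s\log Q$ about the directions. Since the directions are orthogonal, the corresponding change of the database grows only like $\sqrt\kappa$.

**Theorem 4.** *Fix $a\ge2$, and let $p$ exceed a constant depending on $a$. Let Assumption 1 hold, let $g$ be as in Theorem 3, and suppose that*
$$2\le n\le p^{a-1},\quad\epsilon\le1,\quad\kappa\ge32,\quad\kappa\max\{1,(B/r_*)^2\}\le\sqrt p.$$
*Among $\epsilon$-differentially private protocols with budget $p^{a+2}$, the optimal worst-case RMS error over databases with $\|\widehat x\|_1\le B$ is*
$$\Theta\left(\min\left\{B,\ \Big(\frac{\sqrt\kappa\,B^2\delta\log p}{n\tau\epsilon}\Big)^{1/3}\right\}\right),$$
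*with constants depending only on $a$.*

*Proof.* For large $p$, Algorithm 1 makes $nKJ\le p^a$ gradient evaluations, so (6) gives the upper bound.

For the lower bound, take $s=\lceil104\max\{a,(B/r_*)^2\}\rceil$. For large $p$, we have $Q\ge p^{1/3}\ge Q_0$ and $Q^{s/8}\ge p^{4a}\ge p^{a+2}$. Moreover,
$$s^{3/2}>1050(B/r_*)^3=\frac{1050B}{\sqrt\kappa\,\gamma\log p},$$
which implies (7). Theorem 3 gives an RMS error of at least $B/(16\sqrt{8s})$, as required. ∎

**Remark 2.** Some limit on communication is necessary. A coordinator that receives the entire costs can compute $\widehat x$, which changes by at most $\Delta/\tau$ between adjacent databases. It can then run Algorithm 1 with $F=\frac\tau2\|\cdot-\widehat x\|^2$, $\psi=0$ and $L=\tau$. The gradient sensitivity is still $\Delta$, so (6) holds with $\kappa$ replaced by $1$.

## IV. Examples

We apply the bounds to the two problems simulated in [1]. The comparison is analytical.

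For multi-agent LASSO, $g=\gamma_0\|x\|_1$. The bound of [1] is proportional to $p(\delta+\gamma_0\sqrt p)$. If the solution is known to be $s$-sparse, Theorem 2 gives the error $O(\sqrt\kappa\,\gamma s\log(2ep))$ for every $\gamma_0$.

For multi-agent linear-quadratic control, the variable is the stacked input sequence $u$. A fuel budget $\|u\|_1\le B$ and convex actuator limits can be placed in $g$ as hard constraints, which [1] does not allow. Bound (6) applies. Projecting the output onto the feasible set does not increase its error.

## V. Conclusion

For smooth strongly convex costs and any closed convex regularizer, we have given an accelerated private algorithm whose error depends on the effective dimension of the solution set. Under the conditions of Theorem 4, its error over the $\ell_1$ ball is optimal in all parameters, including the condition number. We do not claim that the second term in (5) is optimal. The hard instances have approximately sparse solutions, so we also do not claim that $\sqrt\kappa$ is necessary under exact sparsity.

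## Appendix A: Proof of Lemma 1

1. Take $\mathcal A=c+2R\mathcal N$, where $\mathcal N$ is a $1/2$-net of the unit sphere with at most $5^p$ points. Every unit vector has inner product at least $1/2$ with a point of $\mathcal N$. Comparing support functions gives the inclusion in (2), and $16(1+p\log5)\le42p$.
2. Let $x'$ be a point of $\mathcal S$ nearest to $c$. Every $x\in\mathcal S\cap\mathbb B(c,R)$ satisfies $\|x-x'\|_1\le2R\sqrt{2s}\le3R\sqrt s$. Take the $2p$ vertices of the $\ell_1$ ball with center $x'$ and radius $3R\sqrt s$.
3. The same estimate holds in the nuclear norm. Take $\mathcal A=\{x'+6R\sqrt s\,uw^{\mathsf T}\}$, where $u,w$ range over $1/4$-nets of the unit spheres, of sizes at most $9^{p_1}$ and $9^{p_2}$. The standard bound $\|W\|_{\rm op}\le2\max_{u,w}u^{\mathsf T}Ww$ gives the inclusion.
4. Take the $2p$ vertices of the ball. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

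*Proof of Lemma 2.* Let $H(w)=\mathbb E\phi(w+\sigma Z)$. We may assume $H>0$ everywhere, since otherwise $H\equiv0$. We have $\nabla H=\mathbb E[\phi Z]/\sigma$. For a unit vector $u$ and $\lambda>0$, Jensen's inequality under the density $\phi/H$ gives
$$\exp\big(\lambda\sigma\langle u,\nabla H\rangle/H\big)\le\mathbb E[\phi e^{\lambda\langle u,Z\rangle}]/H\le e^{\lambda^2/2}/H.$$
Optimizing over $\lambda$ and $u$ yields $\sigma\|\nabla H\|\le H\sqrt{2\log(1/H)}$.

If $H\ge\vartheta$, the right side is at most $H\sqrt{2\log(1/\vartheta)}$. Otherwise it is at most $\vartheta\sqrt{2\log(1/\vartheta)}$, because $x\sqrt{\log(1/x)}$ increases on $(0,e^{-1/2}]$. Divide by $H+\vartheta$. ∎

*Proof of Theorem 1.* Since $\sum_{j\ge1}j2^{-j-1}=1$, by sequential composition [1, Lemma 2] it suffices to show that each stage is $\epsilon'$-private given the earlier broadcasts. These determine $c$, $\mathcal A$ and $\mu_0$.

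In the Laplacian mode, $y_k$ is determined by $w_1,\dots,w_{k-1}$, and $\nabla F(y_k)$ has sensitivity $\Delta$. Each $w_k$ is therefore $(\epsilon'/K)$-private given the preceding ones. The broadcasts are functions of the $w_k$.

In the sampling mode, we show that the full list of sampled points is private. Fix a list $\omega\in\mathcal A^{Km}$. It determines $y_1,\dots,y_K$, and hence the vector $G_\omega=(\nabla F(y_k))_{k\le K}$. This vector changes by at most $\sqrt K\Delta$ between adjacent databases.

Define $\phi_\omega(w_1,\dots,w_K)=\prod_{k,l}\mu_k(\omega_{k,l})$, with $\mu_k$ computed from (3). This function does not depend on the database. Conditioning on the noise gives
$$\mathbb P(\omega)=(1-e^{-t})\big(\mathbb E\phi_\omega(G_\omega+\sigma Z)+\vartheta\big),\qquad\vartheta=\frac{|\mathcal A|^{-Km}}{e^t-1}\le e^{-1/2}.$$
Since $m\le38Kt\varrho^2/R^2$, inequality (2) gives $\log(1/\vartheta)\le t+Kmh\le39K^2td$. By Lemma 2 and (4), $\log\mathbb P(\omega)$ changes by at most
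$$\sqrt K\Delta\cdot\sigma^{-1}\sqrt{78K^2td}=\epsilon'.\qquad∎$$

## Appendix C: Proof of Theorem 2

Consider a stage that starts with $\|c-\widehat x\|\le R$. By (5),
$$R\ge12000\,t\,\Gamma\Delta/(\tau\epsilon').\tag{8}$$
We show that $\|x_K-\widehat x\|\le R/2$ with probability at least $1-4e^{-t}$.

By (2), some distribution $\mu^*$ on $\mathcal A$ has mean $\widehat x$. In particular, the stage is not skipped, and $\|u-\widehat x\|\le\varrho$ for all $u\in\mathcal A$. In Steps 1–4 we condition on the stage not being blind. Define
$$F_0(x)=F(x)-F(\widehat x)-\langle\nabla F(\widehat x),x-\widehat x\rangle,\qquad G_k=\nabla F_0(y_k),\qquad e_k=\widehat z_k-z_k.$$

*Step 1: the coordinator's update.* Let $D_k=3L\|z_k-z_{k-1}\|^2+\eta\,\mathrm{KL}(\mu_k\|\mu_{k-1})$. We claim that
$$\Psi_{k-1}(\mu_k)\ge\Psi_{k-1}(\mu_{k-1})+D_k.\tag{9}$$
Write $\Psi_{k-1}=\Psi_0+\Xi$, where $\Xi$ is convex. By minimality, the derivative of $\Psi_0$ at $\mu_{k-1}$ in the direction $\mu_k-\mu_{k-1}$ is at least $\Xi(\mu_{k-1})-\Xi(\mu_k)>-\infty$. Hence the support of $\mu_k$ lies in that of $\mu_{k-1}$, and the derivative equals $\Psi_0(\mu_k)-\Psi_0(\mu_{k-1})-D_k$. This proves (9).

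Sum (9) over $k$, and use $\Psi_K(\mu_K)\le\Psi_K(\mu^*)$, $\Psi_0(\mu_0)\ge0$ and $\Psi_0(\mu^*)\le3LR^2+\eta h$. We get
$$\sum_kk\big(\langle w_k,z_k-\widehat x\rangle+\psi(z_k)-\psi(\widehat x)\big)+\sum_kD_k\le3LR^2+\eta h.$$
Since $-\nabla F(\widehat x)\in\partial\psi(\widehat x)$, it follows that
$$\sum_kk\langle G_k+v_k,z_k-\widehat x\rangle+\sum_kD_k\le3LR^2+\eta h.\tag{10}$$

*Step 2: the agents' update.* Put $A_k=k(k+1)/2$. Then
$$A_kx_k=A_{k-1}x_{k-1}+k\widehat z_k,\qquad x_k-y_k=(k/A_k)(\widehat z_k-\widehat z_{k-1}).$$
Smoothness at $y_k$, convexity and $k^2\le2A_k$ give
$$A_kF_0(x_k)\le A_{k-1}F_0(x_{k-1})+k\big(F_0(y_k)+\langle G_k,\widehat z_k-y_k\rangle\big)+L\|\widehat z_k-\widehat z_{k-1}\|^2.$$
The function $F_0$ is convex and $L$-smooth, and it vanishes with its gradient at $\widehat x$. Therefore
$$F_0(y_k)+\langle G_k,\widehat x-y_k\rangle\le-\|G_k\|^2/(2L).$$
Also $\|\widehat z_k-\widehat z_{k-1}\|^2\le3(\|z_k-z_{k-1}\|^2+\|e_k\|^2+\|e_{k-1}\|^2)$, with $e_0=0$. Summing and applying (10), we obtain
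$$A_KF_0(x_K)\le3LR^2+\eta h+E_1+E_2+6LE_3,\tag{11}$$
where
$$E_1=\sum_k\big(-k\langle v_k,z_k-\widehat x\rangle-\eta\,\mathrm{KL}(\mu_k\|\mu_{k-1})\big),$$
$$E_2=\sum_kk\Big(\langle G_k,e_k\rangle-\frac{\|G_k\|^2}{2L}\Big),\qquad E_3=\sum_k\|e_k\|^2.$$

*Step 3: the injected noise.* In both modes, $v_k=\sqrt{W_k}Z_k$, with $Z_k$ standard Gaussian and independent of $W_k$. In the sampling mode, $W_k=\sigma^2$. In the Laplacian mode, $\alpha^2W_k\sim\chi^2_{p+1}$, as follows from
$$\int_0^\infty x^{-1/2}e^{-\|v\|^2/(2x)-\alpha^2x/2}\,dx\ \propto\ e^{-\alpha\|v\|}.$$
Set $V=\sigma^2$ in the sampling mode and $V=7pt/\alpha^2$ in the Laplacian mode. The bound $\sum_kW_k\le KV$ always holds in the former. In the latter it fails with probability at most $e^{-t}$, since $\mathbb Ee^{\chi_N^2/4}=2^{N/2}$.

The Gibbs variational inequality gives $E_1\le\eta\sum_k\log X_k$, where
$$X_k=\sum_{u\in\mathcal A}\mu_{k-1}(u)\exp\big(-k\langle v_k,u-\widehat x\rangle/\eta\big).$$
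Given all the $W_l$ and the first $k-1$ iterations, the mean of $X_k$ is at most $\exp(K^2W_k\varrho^2/(2\eta^2))$. Apply Markov's inequality to the normalized product of the $X_k$. Outside a further event of probability $e^{-t}$,
$$E_1\le\eta t+\frac{K^3V\varrho^2}{2\eta}\le\eta t+\frac{K^3Vtd}L,$$
where we used (2) and $h+t\le2ht$.

Because $K\le11\sqrt\kappa$, the quantity $\sqrt{K^3Vtd}/L$ is at most
$$11760\,\frac{t\sqrt\kappa\,d\,\Delta}{\tau\epsilon'}\qquad\text{or}\qquad1070\,\frac{t\kappa^{1/4}\sqrt{pd}\,\Delta}{\tau\epsilon'}$$
in the respective modes. By (8), $E_1\le\eta t+LR^2$.

*Step 4: the sampling error.* In the Laplacian mode, $E_2\le0$ and $E_3=0$. In the sampling mode, condition on everything before the $k$th group of points is drawn. Hoeffding's lemma with $\lambda=4m/(KL\varrho^2)$ gives
$$\mathbb Ee^{\lambda k\langle G_k,e_k\rangle}\le e^{\lambda^2k^2\|G_k\|^2\varrho^2/(8m)}\le e^{\lambda k\|G_k\|^2/(2L)}.$$
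Thus $\mathbb Ee^{\lambda E_2}\le1$, and $E_2\le KL\varrho^2t/(4m)$ except with probability $e^{-t}$.

Under the same conditioning, $\mathbb E\|e_k\|\le\varrho/\sqrt m$, and changing one point moves $e_k$ by at most $\varrho/m$. The bounded-differences inequality gives
$$\mathbb P(m\|e_k\|^2/\varrho^2>2+x)\le e^{-x}\qquad(x\ge0).$$
Hence $\mathbb E\exp(m\|e_k\|^2/(2\varrho^2))\le2e\le e^2$. It follows that $E_3\le(4K+2t)\varrho^2/m$ except with probability $e^{-t}$. When both bounds hold,
$$E_2+6LE_3\le37KLt\varrho^2/m\le LR^2.$$

*Step 5: combining the stages.* Including the blind event, the exceptional probabilities sum to at most $4e^{-t}$ in either mode. Outside these events, (11) and $\eta(h+t)=LR^2$ give $A_KF_0(x_K)\le6LR^2$. Since $A_K\ge50\kappa$ and $F_0(x)\ge\frac\tau2\|x-\widehat x\|^2$, we conclude that $\|x_K-\widehat x\|\le R/2$. The projection preserves this bound.

If every stage succeeds, the final error is at most $r$. Stage $i$ always moves the center by at most $2^ir$. So if the first failure occurs in stage $j$, the final error is at most $3\cdot2^jr$. Therefore
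$$\mathbb E\|x_{\rm out}-\widehat x\|^2\le r^2+36r^2\sum_{j\ge1}(4e^{-3})^j\le10r^2.\qquad∎$$

## Appendix D: Proof of Theorem 3

We need a form of the lopsided disjointness bound [13] in which one party is limited in information rather than in message length. We include a proof.

**Lemma 3.** *Alice holds $S=(u_1,\dots,u_M)\in[U]^M$, and Bob holds subsets $T=(T_1,\dots,T_M)$ of $[U]$. Consider a private-coin protocol with transcript $\Pi$, in which Bob sends at most $b$ bits. Suppose that:*

1. *Whenever $u_i\in T_i$ for at most one $i$, the transcript determines whether there is such an $i$, with error probability at most $1/8$.*
2. *For each $T$ there is a law $P_T$ such that $\mathrm{KL}(\mathrm{Law}(\Pi\mid S,T)\,\|\,P_T)\le\Lambda$ for all $S$.*

*Then $U\le e^{25}(b+1)e^{24\Lambda/M}$.*

*Proof.* **Reduction to one block.** Draw the pairs $(u_i,T_i)$ independently, each uniformly subject to $u_i\notin T_i$. Condition 2 gives $I(S;\Pi\mid T)\le\Lambda$. The transcript is a function of $S$, Alice's coins and Bob's bits, so $I(T;\Pi\mid S)\le b$.

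Let $V_i=(u_{<i},T_{>i})$. Independence of the blocks gives
$$I(u_i;\Pi\mid T_i,V_i)\le I(u_i;\Pi\mid T,u_{<i}),\qquad I(T_i;\Pi\mid u_i,V_i)\le I(T_i;\Pi\mid S,T_{>i}).$$
By the chain rule, the right sides sum to at most $\Lambda$ and $b$, respectively. By Markov's inequality, we can fix $i$ and a value of $V_i$ for which the left sides are at most $3\Lambda/M$ and $3b$.

Given this value, Alice can privately sample $u_{>i}$ and Bob can privately sample $T_{<i}$. This yields a private-coin protocol for a single pair, now written $(u,T)$. It decides whether $u\in T$ with error at most $1/8$ on every input.

**One block.** Let $\mathbb P$ make $u$ and $T$ independent and uniform, and let $\mathbb P_0=\mathbb P(\cdot\mid u\notin T)$. The information bounds above hold under $\mathbb P_0$. Under $\mathbb P$, the inputs remain independent given $\Pi$, by the rectangle property of private-coin protocols. Define
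$$\xi(u)=U\,\mathbb P(u\mid\Pi),\qquad\zeta(T)=2^U\,\mathbb P(T\mid\Pi).$$
For $u\notin T$, conditional independence implies $\mathbb P_0(u\mid\Pi,T)\ge\mathbb P(u\mid\Pi)$. The conditional entropy under $\mathbb P_0$ satisfies $H_0(u\mid T)\ge\log(U/2)$, so
$$\mathbb E_0\log\xi\le\log U-H_0(u\mid\Pi,T)\le\log2+3\Lambda/M.$$
In the same way, $\mathbb E_0\log\zeta\le\log2+3b$. The negative parts of both logarithms have $\mathbb P_0$-mean at most $2/e$, because $\mathbb P_0\le2\mathbb P$ and $x\log(1/x)\le1/e$.

Put $\lambda_1=8(3\Lambda/M+2)$ and $\lambda_2=8(3b+2)$. Let $\mathcal E$ be the event that the answer is "$u\notin T$", that $\xi\le e^{\lambda_1}$ and that $\zeta\le e^{\lambda_2}$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge5/8$, whereas $\mathbb P(\mathcal E\mid u\in T)\le1/8$. Let $\chi(u,T)$ equal $1$ if $u\notin T$ and $-1$ otherwise. Then
$$\mathbb E[\mathbf 1_{\mathcal E}\chi]\ge1/4.\tag{12}$$

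Now fix a transcript with the answer "$u\notin T$", and set
$$X(T)=\frac1U\sum_u\xi(u)\mathbf 1\{\xi(u)\le e^{\lambda_1}\}\chi(u,T)\le1.$$
For uniform $T$, this is a sum of independent signs whose squared coefficients total at most $e^{\lambda_1}/U$. By Hoeffding's inequality, $X(T)>1/8$ for at most a fraction $\exp(-Ue^{-\lambda_1}/128)$ of the sets $T$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}\chi\mid\Pi]=2^{-U}\sum_T\zeta(T)\mathbf 1\{\zeta(T)\le e^{\lambda_2}\}X(T)\le\frac18+\exp\Big(\lambda_2-\frac{Ue^{-\lambda_1}}{128}\Big).$$
Other transcripts contribute zero. Comparison with (12) gives $U\le128e^{\lambda_1}(\lambda_2+\log8)$, which implies the claim. ∎

*Proof of Theorem 3.* Put $r=B/\sqrt s$. Suppose that a protocol as in the theorem has error less than $r/16$, with probability at least $7/8$, on every database with $\|\widehat x\|_1\le B$. We show that (7) fails.

*Step 1: sparse directions.* Let $M=\lfloor\kappa/2\rfloor\ge\kappa/3$ and $q=\lfloor p/(Ms)\rfloor\ge Q$. Form $M$ disjoint blocks of coordinates, each made of $s$ groups of size $q$. A word in $[q]^s$ selects one coordinate from each group of a block. Placing $1/\sqrt s$ on these coordinates gives a unit vector.

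At most $2^sq^{s/2}$ words agree with a given word in more than $s/2$ positions. Greedy selection thus gives, in each block $i$, a set $\mathcal U_i$ of $U$ unit vectors with pairwise inner products at most $1/2$, where
$$U\ge(q/4)^{s/2}\ge Q^{s/4}\qquad(Q_0\ge16).$$

*Step 2: the costs.* Choose $u_i\in\mathcal U_i$ and $T_i\subseteq\mathcal U_i$. Put $\theta=\tau r$, $\ell=L-\tau$ and
$$\mathcal C_T=\Big\{w:\langle w,u\rangle\le\theta/2\ \text{ for all }u\in\textstyle\bigcup_iT_i\Big\}.$$
Define
$$f_1(x)=\frac\tau2\|x\|^2-(n-1)\theta\sum_{i=1}^M\langle u_i,x\rangle,$$
$$f_2(x)=\dots=f_n(x)=\frac\tau2\|x\|^2+\max_{w\in\mathcal C_T}\Big\{\langle w,x\rangle-\frac{\|w\|^2}{2\ell}\Big\}.$$
The maximum is convex in $x$, with gradient $\operatorname{proj}_{\mathcal C_T}(\ell x)$. All the costs therefore belong to $\mathcal F$.

*Step 3: the solution.* Let $\tau'=n\tau/(n-1)\in[\tau,2\tau]$. For $g=0$, the optimality condition is
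$$\tau'x+\operatorname{proj}_{\mathcal C_T}(\ell x)=\theta\sum_iu_i.$$
It separates over the blocks, and its solution is $\widehat x=\sum_i\beta_iu_i$ with the following coefficients.

- If $u_i\notin T_i$, then $\beta_i=\theta/(\tau'+\ell)\le r/\kappa$. Indeed, $\ell\beta_i\le\theta$, so $\ell\beta_iu_i\in\mathcal C_T$.
- If $u_i\in T_i$, then $\beta_i=\theta/(2\tau')\in[r/4,r/2]$. Indeed, $\ell\beta_i\ge\theta/2$, so $\ell\beta_iu_i$ projects to $(\theta/2)u_i$.

Suppose that at most one index has $u_i\in T_i$. Then $\|\widehat x\|_1\le\sqrt s(Mr/\kappa+r/2)\le B$, so $\widehat x$ also solves the constrained problem. With no such index, $\|\widehat x\|\le\sqrt Mr/\kappa\le r/8$. With one, $\|\widehat x\|\ge r/4$. Comparing the norm of the estimate with $3r/16$ distinguishes the two cases with probability at least $7/8$.

*Step 4: communication.* Alice simulates the coordinator and agent 1, and Bob simulates the other agents. If the budget counts bits, Bob sends at most $Q^{s/8}\le\sqrt U$ bits.

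If the budget counts evaluations, Bob encodes each one as follows. At a point $x$, the vector $\ell x-\operatorname{proj}_{\mathcal C_T}(\ell x)$ is a nonnegative combination of at most $p$ active constraint vectors, by Carathéodory's theorem. Keeping only these constraints leaves the gradient at $x$ unchanged. For a proximal evaluation, apply this at the output point, which is then also the proximal output of the reduced cost.

Each constraint vector is specified by its support, so $p^2$ bits let Alice reproduce one evaluation exactly. By induction, she reproduces all query points and messages of Bob's agents. Again Bob sends at most $\sqrt U$ bits.

*Step 5: privacy.* The linear term of $f_1$ can be removed in $\lceil n\theta\sqrt M/\delta\rceil$ steps between adjacent databases. Let $P_T$ be the law of the transcript after it has been removed. Given $T$, Bob's messages are functions of the broadcasts. Applying Definition 1 at each step shows that condition 2 of Lemma 3 holds with
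$$\Lambda=\epsilon\lceil n\theta\sqrt M/\delta\rceil\le\sqrt M\,r/\gamma+1.$$
With $b\le\sqrt U$, Lemma 3 gives $24\Lambda/M\ge\frac12\log U-26$. If $Q_0$ is large enough, this implies $\Lambda-1\ge M\log U/50$. Hence
$$r\ge\frac{\gamma\sqrt M\log U}{50}\ge\frac{\gamma\sqrt\kappa\,s\log Q}{350},$$
contradicting (7). ∎
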